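# The Reach of the Weisfeiler–Leman Hierarchy for Topological Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological neural networks (TNNs) of order $k$ are measured against the $k$-CCWL test of Akbari, Souza and Garg, whose levels form an infinite hierarchy. The examples behind that hierarchy are graphs, so their cells have at most two vertices. This leaves a basic question: *how far does the hierarchy extend when cells are large?* We prove a lower bound on every simplicial example. If $k$-CCWL confuses two non-isomorphic attributed simplicial complexes, then covering the vertices of either one takes $\Omega(k)$ simplices. In particular, one fixed level identifies every hypergraph presented as an attributed full simplex. Matching examples show that on the $d$-skeleton of a simplex with $n$ vertices, $2\le d<n$, the first complete level is $\Theta(n/d)$. They also show that covers cannot be relaxed to fractional covers. As consequences, plain refinement solves hypergraph isomorphism in time $2^{O(n)}$, and every finite graph is definable in monadic second-order logic with a fixed number of variables.

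## 1 Introduction

No fixed level of the Weisfeiler–Leman (WL) hierarchy identifies all graphs (Cai et al., 1992). TNNs seek more power by passing messages between cells, and $k$-CCWL (Akbari et al., 2026) extends this to $k$-tuples of cells. Akbari et al. relate the test to a pair-counting logic $\mathsf{TC}_{k+2}$ and to a pebble game. Their Theorem 3.2 states that every level adds power, with graphs as witnesses. Jiang et al. (2026) give a strict hierarchy for hypergraph networks.

A designer therefore has two resources, the order $k$ and the size of the cells. The extreme case makes every nonempty subset of the $n$ vertices a cell and stores the data in the attributes. Order $O(\log n)$ then suffices, because $\lceil\log_2 n\rceil$ subsets can tell all vertices apart. Fewer subsets cannot, so this argument goes no further. Its cost, $2^{O(n\log n)}$, is that of trying all permutations.

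Faster isomorphism algorithms work differently. Corneil and Goldberg (1984) gave a combinatorial $2^{O(n)}$ algorithm for graphs. For hypergraphs, Luks (1999) reached this bound for isomorphism, and Schweitzer and Wiebking (2019) for canonization. Both compute with permutation groups. To our knowledge, it was not known that a fixed WL level on the subsets is complete, even for graphs.

We show that it is. A bounded number of variables cannot store an ordering of the vertices. They can store a coloring whose stabilizer is the automorphism group of a tree, and such a coloring can be chosen afresh whenever a vertex is added.

### 1.1 Contributions

Let $\tau(K)$ be the least number of simplices of $K$ that cover its vertices.

- **Section 3.** *Algorithm.* Any pair of non-isomorphic attributed simplicial complexes that $k$-CCWL confuses has $\tau=\Omega(k)$, whatever their size, dimension and attributes (Theorem 3.1).
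- **Section 4.** *Logic.* Every hypergraph has a vertex coloring with $O(1)$ colors that reduces its automorphism group to that of a tree (Theorem 4.1). Hence $O(1)$ set variables identify it (Theorem 4.3).
- **Section 5.** *Game.* The lower bound is tight in every dimension $d\ge2$, and it fails for fractional covers of weight $1+\varepsilon$ (Theorem 5.1). On the $d$-skeleton with $n$ vertices, the test thus becomes complete at
$$k\cdot d=\Theta(n).$$

## 2 Background

**Attributed simplicial complexes.** A simplicial complex $K$ on a finite nonempty set $V$ is a family of nonempty subsets, called cells, that contains the singletons and is closed under taking nonempty subsets. A cell $x$ has rank $|x|-1$ and an attribute from a finite alphabet. An isomorphism is a bijection of vertices preserving cells and attribute values. The *$d$-skeleton* has all sets of size at most $d+1$ as cells, and the *full simplex* has all nonempty sets. We also view $K$ as a *set function* $c:2^V\to\Sigma$, with a special value on non-cells.

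**The $k$-CCWL test.** The atomic type $\operatorname{atp}$ of a tuple of cells records equalities, ranks, attributes, and the boundary, coboundary, lower and upper adjacencies. For $k\ge2$, each $k$-tuple $\mathbf x$ starts with color $\operatorname{atp}(\mathbf x)$. A round appends to its color $\chi(\mathbf x)$ the multiset, over all pairs of cells $(\alpha,\beta)$, of
$$\Big(\operatorname{atp}(\mathbf x\alpha\beta),\ \big(\chi(\mathbf x[\alpha/i]),\chi(\mathbf x[\beta/i])\big)_{i\le k}\Big).\tag{1}$$
For $k=1$, only adjacent cells contribute. Two complexes are *distinguished* if their multisets of colors differ in some round. Our results hold with or without the broadcast anchor of Akbari et al.

**Logics.** $\mathsf{TC}_k$ has $k$ cell variables and the quantifier "at least $N$ pairs". We write $\mathsf{FO}_k$ for $k$-variable first-order logic over equality, ranks, attributes and the boundary relation. We treat the test and the logic directly and assume no equivalence between them.

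**Groups and trees.** For $G\le\operatorname{Sym}(V)$ and a coloring $P$ of $V$, let $G_P$ be the subgroup preserving each color class. Call $G$ *closed* if it contains every permutation that keeps each 3-coloring of $V$ within its $G$-orbit. Automorphism groups of set functions and of functions on $V^2$ are closed, since a 3-coloring can mark a set or an ordered pair. If $G$ is closed, so is every $G_P$.

A *tree on $V$* is a finite rooted tree with labeled nodes and leaf set $V$. Its label-preserving automorphisms form a group $\operatorname{Aut}(T)\le\operatorname{Sym}(V)$.

## 3 Higher-order tests with large cells

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $K,K'$ be non-isomorphic attributed simplicial complexes. If $k$-CCWL does not distinguish them, or if they satisfy the same $\mathsf{TC}_{k+2}$ sentences, then*
$$\tau(K)>k/C_0 .$$

**Proof sketch.** Fix a cover by $t$ simplices. Any vertex set is the union of its traces on them, so $O(t)$ cell variables simulate $O(1)$ set variables. Now apply Theorem 4.3. The full proof is in Appendix D.

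**Corollary 3.2.** *$C_0$-CCWL distinguishes all non-isomorphic attributed full simplices.*

Thus the strict hierarchy of Akbari et al. cannot be extended to this domain.

**Complexity.** Present a hypergraph by marking its hyperedges in the full simplex. A fixed level of the test takes time polynomial in the $2^n-1$ cells, so it decides hypergraph isomorphism in time $2^{O(n)}$. This is Luks's bound, up to the constant in the exponent, with groups appearing only in the analysis.

## 4 Logic with few set variables

Many permutation groups admit a coloring with few colors and trivial stabilizer (Seress, 1996; Dolfi, 2000; Duyan et al., 2018). Symmetric groups do not. We show that, for closed groups, the symmetries of a tree are all that must remain.

**Theorem 4.1 (Tree stabilizers).** *There is an absolute constant $q$ such that every closed group $G\le\operatorname{Sym}(V)$ admits a $q$-coloring $P$ and a tree $T$ on $V$ with $G_P=\operatorname{Aut}(T)$.*

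**Proof sketch.** We color block by block, an idea taken from Seress and Dolfi, but leave large alternating groups in place. The resulting stabilizer acts on a tree and contains 3-cycles of its equally labeled sibling subtrees. A second coloring removes the remaining parity constraints. The full proof is in Appendix B.

**Example 4.2.** No coloring with boundedly many colors makes a large perfect matching rigid. Coloring one end of every edge leaves exactly the permutations of the edges. These are the automorphisms of a tree of depth two.

The next definition isolates what we need from a logic. We identify a point with its singleton.

> **Systems of $p$ set variables.** Let $c,c'$ be set functions on $V,V'$. A *$p$-system* assigns a type $\operatorname{tp}$ to every tuple of at most $p$ subsets of $V$, and likewise for $V'$. For $\mathbf u$ over $V$ and $\mathbf u'$ over $V'$, write $\mathbf u\equiv\mathbf u'$ if their types agree. The two empty tuples must be equivalent, and $\mathbf u\equiv\mathbf u'$ must imply the following.
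>
> - **(S1)** The tuples have equal length and satisfy the same inclusions. Corresponding entries have equal sizes and equal values under $c,c'$.
> - **(S2)** Deleting, permuting or repeating entries in the same way preserves $\equiv$, within length $p$.
> - **(S3)** If the length is less than $p$, every extension of either tuple by one set is equivalent to an extension of the other.

Put $\lambda=\lceil\log_2q\rceil$ and $p=5\lambda+15$.

**Theorem 4.3.** *Two set functions that admit a $p$-system are isomorphic.*

**Proof sketch.** Following Luks (1999), split the subsets according to whether they contain a vertex $v$. Apply Theorem 4.1 to both halves. Tree isomorphisms can be recognized on pairs of points, so one bijection preserving the types of pairs is an isomorphism of both halves at once. A separate induction produces that bijection. The full proof is in Appendix C.

**Corollary 4.4.** *Every finite graph is defined up to isomorphism by a monadic second-order sentence with $p$ vertex-set variables and two vertex variables.*

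**Limitations.** The constants are not optimized, and the proof uses results that depend on the classification of finite simple groups. Theorem 3.1 uses closure under subsets and is not claimed for arbitrary combinatorial complexes.

## 5 Examples from the pebble game

A *fractional cover* gives nonnegative weights to cells so that the cells through each vertex have total weight at least 1.

**Theorem 5.1.** *There is an absolute constant $\eta>0$ such that each of the following complexes has two non-isomorphic attributions, with two-bit attributes, that neither $k$-CCWL nor $\mathsf{TC}_{k+2}$ distinguishes:*

1. *the $d$-skeleton on $n$ vertices, whenever $d\ge2$ and $(k+2)(d+1)\le\eta n$;*
2. *for any $k$ and $\varepsilon>0$, some complex with a fractional cover of weight at most $1+\varepsilon$.*

**Proof sketch.** Store the parity system of Cai et al. (1992) in the attributes. A pebbled cell blocks some edges of the base graph. Duplicator hides the violated equation in the largest remaining component and answers with bijections, as in the game of Hella (1996). The full proof is in Appendix E.

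The $d$-skeleton has $\tau=\lceil n/(d+1)\rceil$. Combining Theorems 3.1 and 5.1 gives the following.

**Corollary 5.2.** *For $2\le d<n$, the least $k\ge1$ at which $k$-CCWL distinguishes all non-isomorphic attributions of the $d$-skeleton on $n$ vertices is $\Theta(n/d)$, with absolute constants.*

## 6 Conclusion

On simplicial complexes, the CCWL hierarchy gains nothing beyond a constant multiple of the cover number, and this bound is attained in every dimension $d\ge2$. Order and cell size can therefore be exchanged at a linear rate, all the way to constant order on the full simplex. The least order that is complete there remains open.

## Appendix Overview

Appendix A fixes notation and states the results we cite. Appendices B and C prove Theorems 4.1 and 4.3. Appendix D derives Theorem 3.1 and Corollary 4.4, and Appendix E proves Theorem 5.1.

## A General Notation

We write $G^D$ for the group induced on $D$ by its setwise stabilizer in $G$. For a node $t$ of a tree $T$, let $T_t$ be the subtree rooted at $t$ and $V_t$ its leaf set. A *family* is a maximal set of siblings with the same label.

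Besides textbook facts, we use four results.

- **(F1)** A transitive group $X$ of degree $d>1$ has a coloring with at most $48|X|^{1/d}$ colors and trivial stabilizer (Duyan et al., 2018).
- **(F2)** A primitive group of degree $d$ not containing $\operatorname{Alt}(d)$ has order less than $4^d$ (Praeger and Saxl, 1980).
- **(F3)** Every finite simple group $S$ is generated by two elements (Aschbacher and Guralnick, 1984). Hence $|\operatorname{Aut}S|\le|S|^2$.
- **(F4)** There is $h>0$ such that, for every even $N\ge4$, some cubic graph on $N$ vertices has at least $h|W|$ edges leaving each vertex set $W$ with $|W|\le N/2$ (Bollobás, 1988; for small $N$, decrease $h$).

**Lemma A.1.** *Let $T,T'$ be trees on $V,V'$, and let $g:V\to V'$ be a bijection. If $g$ agrees on every pair of points with some isomorphism $T\to T'$, then $g$ is induced by an isomorphism.*

*Proof.* The map $g$ preserves the label sequence from the root to each leaf, and the depth of the least common ancestor of any two leaves. So sending the depth-$j$ ancestor of $x$ to that of $gx$ is a well-defined isomorphism. ∎

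## B Tree Stabilizers

### B.1 Contracting blocks

**Lemma B.1.** *There is an absolute constant $C\ge6$ with the following property. Suppose that $X\le\operatorname{Sym}(D)$ has a transitive normal subgroup $M\cong S^s$, with $S$ simple and $M\ne\operatorname{Alt}(D)$. Then $|X|\le C^{|D|}$.*

*Proof.* Put $d=|D|$. The centralizer of a transitive group is semiregular, so $|X|\le d\,|\operatorname{Aut}M|$. If $M$ is abelian, then $|M|=d$ and $|\operatorname{Aut}M|\le d^{\log_2d}$, which suffices. Otherwise (F3) gives $|\operatorname{Aut}M|\le s!\,|S|^{2s}$.

The orbits of the first factor $S_1$ have a common size $e\ge5$. The kernel of the action of $M$ on these orbits is $S_1\times M'$, where $M'$ is a product of other factors. No factor has a fixed point, since each is normal in the transitive group $M$. Thus $M'$ acts faithfully on each $S_1$-orbit. It centralizes $S_1$, so $|M'|\le e\le|S|$. The kernel therefore has at most two factors. The quotient acts faithfully and transitively on $d/e$ points, so induction gives $s\le2\log_5d$.

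If $e<d$, then $S$ embeds in both $\operatorname{Sym}(e)$ and $\operatorname{Sym}(d/e)$. Hence $\log|S|=O(\sqrt d\log d)$ and $\log|X|=O(\sqrt d\log^2d)$.

If $e=d$, then $s\le2$ and $S_1\ne\operatorname{Alt}(D)$. Let $S_1$ act primitively on a system of $b>1$ blocks; this action is faithful. If its image is not $\operatorname{Alt}(b)$, then $|S|<4^d$ by (F2). Otherwise $b<d$, and $\operatorname{Alt}(b-1)$ is transitive on a block of size $d/b>1$. Then $b\le5$ or $d/b\ge b-1$. In every case $\log|S|=O(d)$. ∎

Set $q_1=\lceil48C\rceil+1$.

**Lemma B.2.** *Let $1\ne G\le\operatorname{Sym}(V)$. There are a $G$-invariant partition $\mathcal B$ of $V$ with $|\mathcal B|<|V|$, a coloring $\pi$ of $V$, and a tree $T_B$ on each $B\in\mathcal B$, such that:*

1. *the values of $\pi$ on each block form an initial segment of $\{0,\dots,q_1-2\}$;*
2. *every $g\in G_\pi$ induces isomorphisms $T_B\to T_{gB}$;*
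3. *each $T_B$ has at most one family with more than one member. That family has odd size, $\operatorname{Aut}(T_B)$ is its symmetric group, and the alternating subgroup $A_B$, extended by the identity, lies in $G_\pi$. If there is no such family, both groups are trivial.*

*Proof.* Let $M$ be a minimal normal subgroup of $G$. It is a power of a simple group. Points outside the blocks specified below form singleton blocks with $\pi=0$.

*Case 1: some $M$-orbit $D$ has $|D|\ge2$ and $|G^D|\le C^{|D|}$.* By (F1), $G^D$ has a coloring with trivial stabilizer that satisfies item 1. Also number the points of $D$. The blocks are the images of $D$ under $G$. For each block $B$, choose $g_B$ with $g_BD=B$ and transport the coloring and numbering along $g_B$. Let $T_B$ be the star whose leaves are labeled by their numbers.

If $g\in G_\pi$ sends $B$ to $B'$, then $g_{B'}^{-1}gg_B$ preserves the coloring of $D$, so it is the identity on $D$. This proves item 2.

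*Case 2: there is no such orbit.* By Lemma B.1, every nontrivial $M$-orbit $D$ has $M^D=\operatorname{Alt}(D)$ and $|D|\ge7$. So $M$ is a product of copies of one group $\operatorname{Alt}(m)$, with $m\ge7$, and each nontrivial orbit is moved by exactly one factor.

Call the support of a factor a *grid* and its nontrivial orbits *rows*. Put two points of a grid in the same *column* if they have the same stabilizer in that factor. Since $\operatorname{Aut}(\operatorname{Alt}(m))=\operatorname{Sym}(m)$, the actions on the rows are equivalent, so each column meets each row once. The group $G$ permutes grids, rows and columns. It is transitive on the factors, so all grids have the same number $r$ of rows. Give the points of each grid coordinates $(i,j)\in[r]\times[m]$.

Suppose $r\ge m-1$. Take the rows as blocks. Put $\pi(i,j)=1$ if $j\le i\le m-1$, and $\pi(i,j)=0$ otherwise. Column $j$ has $m-j$ ones, so $G_\pi$ preserves column numbers. Let $T_B$ be the star labeled by column numbers.

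Suppose $r\le m-2$. Take the grids as blocks. Put $\pi(i,j)=1$ if $j\le i$, and $\pi(i,j)=0$ otherwise. If $m-r$ is even, change $\pi(1,r+1)$ to 2. An odd number of columns are now entirely zero. Counting ones and twos shows that $G_\pi$ preserves the row numbers and the numbers of the nonzero columns.

Let the root of $T_B$ have one child per column, labeled by its number if the column is nonzero and by $0$ otherwise. Below each column put its points, labeled by row. The even permutations of the zero columns are induced by the factor of $M$ and preserve $\pi$. This proves item 3. ∎

Say that $H\le\operatorname{Aut}(T)$ *fills* $T$ if both of the following hold:

- Every family has odd size.
- Any three distinct members of a family are cyclically permuted by an element of $H$ that has order 3 and fixes all leaves outside their subtrees.

**Proposition B.3.** *Every $G\le\operatorname{Sym}(V)$ has a $q_1$-coloring $P$ such that $G_P$ fills a tree on $V$.*

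*Proof.* We use induction on $|V|$. If $G=1$, take a star with distinct labels. Otherwise apply Lemma B.2, and let $\bar G$ be the group induced by $G_\pi$ on $\mathcal B$. By induction there is $f:\mathcal B\to\mathbb Z_{q_1}$ such that $\bar G_f$ fills a tree $\bar T$. Define
$$P(x)=f(B)+\pi(x)\pmod{q_1}\qquad(x\in B).$$
The colors used on $B$ form a proper cyclic interval starting at $f(B)$. They determine $f(B)$, and then $P$ determines $\pi$ on $B$. Hence $G_P$ is exactly the preimage of $\bar G_f$ in $G_\pi$.

Obtain $T$ by making the root of $T_B$ the only child of the leaf $B$ of $\bar T$. Then $G_P\le\operatorname{Aut}(T)$, and all families have odd size. The groups $A_B\le G_P$ supply the required elements for families inside the trees $T_B$.

For three members of a family of $\bar T$, take the required element $\bar h\in\bar G_f$ and a lift $h\in G_P$. Then $g=h^4$ is also a lift. Squares in $\operatorname{Aut}(T_B)$ lie in $A_B$. Hence $g|_B\in A_B$ if $\bar h$ fixes $B$, and $g^3|_B=(h^3|_B)^4\in A_B$ for every $B$.

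Precompose $g$ with $(g|_B)^{-1}$ on each fixed block, and with $(g^3|_B)^{-1}$ on one block from each 3-cycle of blocks. The result lies in $G_P$, lifts $\bar h$, has order 3, and is the identity on every fixed block. ∎

### B.2 Removing parity constraints

**Proposition B.4.** *If a closed group $H$ fills $T$, then $H_Q=\operatorname{Aut}(T)_Q$ for some 15-coloring $Q$.*

*Proof.* Let $z$ be a node or a family, and let $V_z$ be the set of leaves below it. Let $W_z$ be the subgroup of $\operatorname{Aut}(T)$ supported on $V_z$, and put $L_z=H\cap W_z$. Call a 15-coloring of $V_z$ *good* if its stabilizer in $W_z$ lies in $L_z$. Define:

- $N_z$, the number of $L_z$-orbits on 3-colorings of $V_z$;
- $R_z$, the number of $W_z$-orbits that contain a good coloring.

We prove $R_z\ge5N_z$, working up from the leaves. At a leaf, $R_z=15$ and $N_z=3$. At an inner node $t$, the group $W_t$ is the direct product of the groups $W_F$ of its child families. Thus $R_t\ge\prod R_F$ and $N_t\le\prod N_F$. It remains to treat a family $F=\{t_1,\dots,t_m\}$ with $m\ge3$.

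Write $L,N,R$ for $L_{t_1},N_{t_1},R_{t_1}$. Since $m$ is odd, we can choose elements of order 3, as in the definition of filling, for the triples
$$(t_1,t_2,t_3),\ (t_3,t_4,t_5),\ \dots,\ (t_{m-2},t_{m-1},t_m).$$
Use them in turn to identify every subtree with $T_{t_1}$. Then $V_F=V_{t_1}\times[m]$ and $W_F=W_{t_1}\wr\operatorname{Sym}(m)$. The chosen elements act on the second coordinate only, where they generate $\operatorname{Alt}(m)$. Therefore
$$L\wr\operatorname{Alt}(m)\le L_F .$$
Fix good colorings $Q_1,\dots,Q_R$ of $V_{t_1}$ from different $W_{t_1}$-orbits.

*Case $m>N$.* Let $\theta$ be a transposition of the second coordinate, and let $\varphi$ be any 3-coloring of $V$. Two of the $m$ copies carry $L$-equivalent colorings. So $\varphi$ is fixed by some $\sigma\in L\wr\operatorname{Sym}(m)$ that induces a transposition of the copies. Then $\theta\sigma\in H$ and $\theta\varphi=\theta\sigma\varphi$. Since $H$ is closed, $\theta\in H$. Hence $L\wr\operatorname{Sym}(m)\le L_F$.

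Assign any of the colorings $Q_i$ to the copies. An element of $W_F$ preserving the result permutes only copies with the same $Q_i$. Its components preserve the respective $Q_i$, so they lie in $L$. The result is therefore good, and
$$R_F\ge\binom{R+m-1}{m}\ge\frac RN\binom{N+m-1}{m}\ge5N_F .$$

*Case $m\le N$.* Since $L\wr\operatorname{Alt}(m)$ has index 2 in $L\wr\operatorname{Sym}(m)$, we have $N_F\le2\binom{N+m-1}{m}$. Assigning distinct $Q_i$ to the copies gives a coloring with stabilizer in $L^m$, so $R_F\ge\binom Rm$. Thus
$$\frac{R_F}{N_F}\ge\frac12\prod_{i=0}^{m-1}\frac{R-i}{N+i}\ge\frac12\cdot5\cdot2^{m-1}\ge5 .$$

This completes the induction. A good coloring $Q$ at the root satisfies $\operatorname{Aut}(T)_Q\le H$, as required. ∎

*Proof of Theorem 4.1.* Take $P$ and $T$ from Proposition B.3. The group $H=G_P$ is closed, so Proposition B.4 gives $Q$. The pair $(P,Q)$ is a coloring with $q=15q_1$ colors. Its stabilizer in $G$ is the automorphism group of $T$ with $Q$ added to the leaf labels. ∎

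## C Systems of Set Variables

Fix a $p$-system between $c$ and $c'$. We encode a $q$-coloring of a set by $\lambda$ of its subsets. A bijection $g:S\to S'$ *respects* tuples $\mathbf Q,\mathbf Q'$ if $g(Q_i\cap S)=Q_i'\cap S'$ for all $i$.

**Lemma C.1.** *If $\mathbf u\equiv\mathbf u'$ and $|\mathbf u|\le p-2$, there is a bijection $f:V\to V'$ with $(\mathbf u,y)\equiv(\mathbf u',fy)$ for all $y$.*

*Proof.* Fix a type. Let $Y\subseteq V$ and $Y'\subseteq V'$ be the sets of points that extend $\mathbf u$ and $\mathbf u'$ to that type. By (S3), $(\mathbf u,Y)\equiv(\mathbf u',Z')$ for some $Z'$. For each $y'\in V'$, (S3) and (S1) give a point $y$ with $(\mathbf u,Y,y)\equiv(\mathbf u',Z',y')$. Then
$$y'\in Z'\iff y\in Y\iff y'\in Y'.$$
So $Z'=Y'$, and $|Y|=|Y'|$ by (S1). Match these sets for each type. ∎

**Proposition C.2.** *If $\mathbf w\equiv\mathbf w'$ and $|\mathbf w|\le3\lambda+7$, there is a bijection $g:V\to V'$ with $(\mathbf w,x,y)\equiv(\mathbf w',gx,gy)$ for all $x,y$.*

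*Proof.* Put $A(x,y)=\operatorname{tp}(\mathbf w,x,y)$, and define $A'$ likewise. Write $A[S]$ for the restriction to $S^2$. We prove the following by induction on $|S|$.

> If $(\mathbf w,S,\mathbf Q)\equiv(\mathbf w',S',\mathbf Q')$ and $|\mathbf Q|\le\lambda+2$, then some isomorphism $A[S]\to A'[S']$ respects $\mathbf Q,\mathbf Q'$.

The proposition is the case $S=V$, because $|V|=|V'|$ by Lemma C.1.

*Initial step.* For $|S|\le1$, use (S1) and (S2).

*Inductive step.* Choose $v\in S$ and put $S_0=S\setminus\{v\}$. By Theorem 4.1, there are a coloring $P$ and a tree $T$ on $S_0$ with $\operatorname{Aut}(A[S_0])_P=\operatorname{Aut}(T)$. By (S3), extend the given equivalence to
$$\mathbf u=(\mathbf w,S,\mathbf Q,v,S_0,P)\ \equiv\ \mathbf u'=(\mathbf w',S',\mathbf Q',v',S_0',P').$$
Here $|\mathbf u|\le5\lambda+12=p-3$, and (S1) forces $S_0'=S'\setminus\{v'\}$.

The induction hypothesis for $(\mathbf w,S_0,P)$ gives an isomorphism $(A[S_0],P)\to(A'[S_0'],P')$. Transport $T$ along it to a tree $T'$. The isomorphisms between these two colored structures are then exactly the isomorphisms $T\to T'$. The induction hypothesis for $(\mathbf w,S_0,P,x,y)$ now gives:

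> $(\ast)$ If $x,y\in S_0$ and $(\mathbf u,x,y)\equiv(\mathbf u',x',y')$, then some isomorphism $T\to T'$ sends $x,y$ to $x',y'$.

Mark each leaf $x$ of $T$ with $\operatorname{tp}(\mathbf u,x)$, and mark $T'$ likewise. By $(\ast)$, equally marked leaves $x$ of $T$ and $x'$ of $T'$ have the same depth and the same labels on their root paths. We claim that their depth-$j$ ancestors $t,t'$ have isomorphic marked subtrees. The proof is the usual refinement argument for trees (cf. Immerman and Lander, 1990), by downward induction on $j$.

The claim is clear if $t$ and $t'$ are leaves. Otherwise Lemma C.1 gives a bijection $f$ with $(\mathbf u,x,y)\equiv(\mathbf u',x',fy)$ for all $y$. It maps $S_0$ onto $S_0'$ by (S1), and $V_t$ onto $V_{t'}$ by $(\ast)$. For $y\in V_t$, the leaves $y$ and $fy$ have equal marks. So the children of $t$ and $t'$ above them have isomorphic marked subtrees.

Consequently, for each isomorphism class of marked trees, the children of $t$ and of $t'$ in that class have the same total number of leaves. They are therefore equally numerous, which proves the claim.

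Equally marked leaves exist by (S3), so $j=0$ gives a mark-preserving isomorphism $g:T\to T'$. It is an isomorphism $A[S_0]\to A'[S_0']$ with $(\mathbf u,x)\equiv(\mathbf u',gx)$ for all $x\in S_0$. Extend it by $v\mapsto v'$. By (S2), it preserves the values of $A$ that involve $v$. By (S1), it respects $\mathbf Q,\mathbf Q'$. ∎

*Proof of Theorem 4.3.* For $S,Z\subseteq V$, define a set function on $S$ by $c_{S,Z}(B)=c(Z\cup B)$. We prove the following by induction on $|S|$.

> If $(S,Z,\mathbf Q)\equiv(S',Z',\mathbf Q')$ and $|\mathbf Q|\le\lambda+2$, then some isomorphism $c_{S,Z}\to c'_{S',Z'}$ respects $\mathbf Q,\mathbf Q'$.

The theorem is the case $S=V$, $Z=\emptyset$.

*Initial step.* For $S=\emptyset$, use (S1). For $S=\{v\}$, append $Z\cup\{v\}$ by (S3). Its partner must be $Z'\cup S'$, and (S1) applies again.

*Inductive step.* Choose $v\in S$. Put $S_0=S\setminus\{v\}$, $Z_0=Z$, $Z_1=Z\cup\{v\}$ and $c_i=c_{S_0,Z_i}$. By Theorem 4.1, choose colorings $P_i$ of $S_0$ with $\operatorname{Aut}(c_i)_{P_i}=\operatorname{Aut}(T_i)$, for $i=0,1$. Extend the given equivalence to
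$$\mathbf w=(S,Z_0,\mathbf Q,v,S_0,Z_1,P_0,P_1)\equiv\mathbf w'.$$
This tuple has length at most $3\lambda+7$. By (S1), $S_0'=S'\setminus\{v'\}$ and $Z_1'=Z'\cup\{v'\}$. Put $c_i'=c'_{S_0',Z_i'}$.

Take $g$ from Proposition C.2. It maps each entry of $\mathbf w$ onto its partner. For $x,y\in S_0$ and $i=0,1$, we have
$$(S_0,Z_i,P_i,x,y)\equiv(S_0',Z_i',P_i',gx,gy).$$
By induction, $g$ agrees on $x,y$ with an isomorphism $(c_i,P_i)\to(c_i',P_i')$. These isomorphisms form a coset of $\operatorname{Aut}(T_i)$, so they are the isomorphisms from $T_i$ to one fixed tree. By Lemma A.1, $g|_{S_0}$ is one of them, for both values of $i$.

Hence $c(Z\cup B)=c'(Z'\cup gB)$ for every $B\subseteq S$: use $i=0$ if $v\notin B$, and $i=1$ otherwise. ∎

## D From Cells to Sets

*Proof of Theorem 3.1.* Put $C_0=p+4$ and $t=\tau(K)$. Suppose that $k\ge C_0t$, so that $k\ge(p+1)t+3$. We show that $K\cong K'$.

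*Step 1: $K$ and $K'$ satisfy the same $\mathsf{FO}_k$ sentences.* Tuples with equal colors in round $j$ agree on formulas of quantifier depth at most $j$. This follows by induction, since the entries $\chi(\mathbf x[\alpha/i])$ in (1) handle the quantifier $\exists x_i$. If an anchor is present, restrict the quantifiers to cells without its fresh attributes. For $\mathsf{TC}_{k+2}$, write $\exists x_i\,\psi$ as $\exists^1(x_i,x_{k+1})\,\psi$.

Both complexes are finite. So equality of $\mathsf{FO}_k$ types has the extension property for tuples of fewer than $k$ cells.

*Step 2: a $p$-system.* The relation "$x$ is a vertex of $y$" is expressible with three variables, by following boundary chains of length at most the larger dimension. Let $F_1,\dots,F_t$ cover $V$, and choose $F_1',\dots,F_t'$ with the same type in $K'$. Covering is expressible, so these cells cover $V'$.

The *code* of a tuple $(U_1,\dots,U_m)$ of subsets of $V$ lists the cells $F_j$, followed by the nonempty traces $U_i\cap F_j$. For $m\le p$, it has at most $(p+1)t$ cells. Let $\operatorname{tp}$ record which traces are empty, together with the $\mathsf{FO}_k$ type of the code. Do the same in $K'$ with the cells $F_j'$. Property (S2) is immediate.

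For (S1), membership in $U_i$ is a disjunction of memberships in its traces. With three spare variables, we can therefore express inclusions, and that $U_i$ is a cell with a given attribute. Moreover, $U_i$ is the disjoint union of the sets $(U_i\cap F_j)\setminus(F_1\cup\dots\cup F_{j-1})$. Each is empty or a definable cell, so the rank predicates determine $|U_i|$.

For (S3), let $Y$ be a new set, with traces $Y_j$. Match its nonempty traces by cells $Y_j'$, using the extension property. Put $Y_j'=\emptyset$ for the other indices, and let $Y'=\bigcup_jY_j'$. The identities $Y_j=F_j\cap\bigcup_iY_i$ are expressible, so the $Y_j'$ are the traces of $Y'$. The other direction is symmetric.

By Theorem 4.3, the set functions of $K$ and $K'$ are isomorphic, and hence so are the complexes. ∎

*Proof of Corollary 4.4.* View a graph as the set function that indicates its edges. Let the type of a tuple of sets consist of the formulas it satisfies with the stated variables. The statement $|X|=j$ needs only two set variables and two vertex variables, by removing one element at a time. Inclusions and being an edge are also expressible, which gives (S1). Property (S2) is immediate, and (S3) follows from finiteness.

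By Theorem 4.3, any two non-isomorphic finite graphs are separated by a sentence. To define a given graph, state its number of vertices and exclude the finitely many other graphs of that size. ∎

## E The Examples

Let $\Gamma=(U,E)$ be a connected loopless multigraph with at least three vertices. Write $\delta(u)$ for the set of edges at $u$; these sets are distinct. Let $V$ consist of $E\times\mathbb F_2$ and possibly some extra points.

A vector $\gamma\in\mathbb F_2^E$ acts on $V$ by the *flip* $(e,a)\mapsto(e,a+\gamma_e)$, fixing the extra points. Put $(\partial\gamma)_u=\sum_{e\in\delta(u)}\gamma_e$. For $b\in\mathbb F_2^U$, let $c_b$ take the value

- $1$ on the pairs $\{e\}\times\mathbb F_2$;
- $2$ on the sets $\{(e,a_e):e\in\delta(u)\}$ with $\sum_{e\in\delta(u)}a_e=b_u$;
- $0$ on all other sets.

The flip $\gamma$ carries $c_b$ to $c_{b+\partial\gamma}$. Let $K$ be a flip-invariant complex that contains all the marked sets. For a tuple of cells $\mathbf x$, let $E(\mathbf x)$ be the set of edges whose pair meets one of them. Call a component *large* if it has more than $|U|/2$ vertices. Fix $u_0\in U$, and write $\mathbf 1_u$ for the indicator vector of $u$.

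**Lemma E.1.** *The attributed complexes $(K,c_0)$ and $(K,c_{\mathbf 1_{u_0}})$ are not isomorphic. If $\Gamma-E(\mathbf x)$ has a large component for every tuple $\mathbf x$ of $k+2$ cells, then neither $k$-CCWL nor $\mathsf{TC}_{k+2}$ distinguishes them.*

*Proof.* A transversal $a\in\mathbb F_2^E$ of the pairs contains $|U|$ sets of value 2 exactly when $\partial a=b$. This equation is solvable for $b=0$. It is not solvable for $b=\mathbf 1_{u_0}$, because the entries of $\partial a$ sum to zero. This proves the first statement.

Call tuples $\mathbf x,\mathbf y$ of at most $k+2$ cells *matched* if $\mathbf y=\gamma\mathbf x$ for some $\gamma$ with $\partial\gamma=\mathbf 1_u+\mathbf 1_{u_0}$, where $u$ lies in the large component of $\Gamma-E(\mathbf x)$. The empty tuples are matched. So are corresponding subtuples and rearrangements of matched tuples.

Matched tuples have the same atomic type. Indeed, $\gamma$ is an automorphism of $K$ that carries $c_{\mathbf 1_u}$ to $c_{\mathbf 1_{u_0}}$. Also, $c_{\mathbf 1_u}$ agrees with $c_0$ on $\mathbf x$, because $\delta(u)\not\subseteq E(\mathbf x)$.

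Suppose the tuples have fewer than $k+2$ entries. For each set $F=E(z)$, with $z$ a cell, choose $u_F$ in the large component of $\Gamma-E(\mathbf x)-F$. Some path from $u$ to $u_F$ avoids $E(\mathbf x)$. Add its indicator vector to $\gamma$ to obtain $\gamma_F$. The map $z\mapsto z'=\gamma_{E(z)}z$ permutes the cells with each given value of $E(z)$, so it is a bijection. The tuples $\mathbf xz$ and $\mathbf yz'$ are matched for every $z$.

Two applications of this step give a bijection of pairs $(\alpha,\beta)$ that extends any matched tuples of length at most $k$. By induction on rounds, matched $k$-tuples have equal colors. Applying the step $k$ times from the empty tuples then shows that the color multisets agree.

For the logic, use induction on formulas. At a pair quantifier, discard the two quantified entries and apply the bijection of pairs. Finally, adding the anchor preserves flip-invariance and creates no new nonempty sets $E(z)$, so the argument covers that version too. ∎

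*Proof of Theorem 5.1.*

1. Take $\eta=\min(1,h/10)$. The hypothesis forces $n\ge12$. Let $N$ be the largest even number with $3N\le n$, so that $N\ge4$ and $N\ge n/5$. Take $\Gamma$ from (F4), and add extra points to reach $n$. The marked sets have at most three points, so they lie in the $d$-skeleton.

   Any $k+2$ cells meet at most $\eta n$ pairs. Since $n\le3N+5<5N$, this is less than $hN/2$. If removing the corresponding edges left no large component, summing (F4) over the components would show that at least $hN/2$ edges had been removed. So Lemma E.1 applies.

2. Put $r=k+2$, and choose $s>r$ with $s/(s-r)\le1+\varepsilon$. Let $\Gamma$ have $2r+1$ vertices. Join each two of them by one parallel edge for every $r$-subset $I\subseteq[s]$. Let $K$ be generated by the sets $\delta(u)\times\mathbb F_2$ and by $F_1,\dots,F_s$, where $F_i$ is the union of the pairs of all edges whose index $I$ omits $i$.

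   Every point lies in $s-r$ of the sets $F_i$. Giving each of them weight $1/(s-r)$ yields the required fractional cover.

   Given $r$ cells, choose a generating set containing each. Some $r$-subset $I$ contains the indices of all the chosen $F_i$. At least $r+1$ vertices $u$ do not have $\delta(u)\times\mathbb F_2$ chosen. The edges with index $I$ among these vertices survive, so they lie in one large component. Lemma E.1 applies again. ∎
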